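# Uniqueness criteria for the discontinuous value function in optimal control on spaces of probability measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Mayer problem in $\mathscr P_2(\mathbb R^d)$ with relaxed controls over a compact set. The terminal cost is any $W_2$-lower semicontinuous function with values in $\mathbb R\cup\{+\infty\}$. The dynamics are measurable in time and, up to an integrable time weight, have linear growth and are equicontinuous in the state. For positive times, we prove that the value function is the smallest supersolution of the Hamilton–Jacobi–Bellman equation, and that it is a bilateral solution in the sense of Barron and Jensen. We give a necessary and sufficient condition on the dynamics for it to be the only bilateral solution for every cost, and another for the comparison principle. Both conditions hold for Lipschitz dynamics. If the vector field does not depend on the measure, they mean respectively that, for each control, a characteristic is determined by its endpoint, and that its endpoint is determined by its position at any positive time. Neither property is necessary for the corresponding equation in $\mathbb R^d$.

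**Key words.** Wasserstein space, Mayer problem, bilateral solutions, comparison principle, non-Lipschitz dynamics

**MSC codes.** 35F21, 35R06, 49L25

## 1. Introduction

Let $\mathscr P_2=\mathscr P_2(\mathbb R^d)$ be the set of Borel probability measures $\mu$ with finite second moment $\mathbf m_2(\mu)$, endowed with the Wasserstein distance $W_2$. A population steered by a control common to all its members evolves in $\mathscr P_2$ according to

$$\partial_s\mu_s+\operatorname{div}\big(f[s,\mu_s,\sigma_s]\,\mu_s\big)=0,\qquad s\in[0,T].\tag{1.1}$$

Here $f:[0,T]\times\mathscr P_2\times U\to\mathcal C(\mathbb R^d;\mathbb R^d)$. Controls are relaxed: a *control* is a measurable map $\sigma:[0,T]\to\Sigma:=\mathscr P(U)$, and $f[t,\mu,\xi]:=\int_U f[t,\mu,u]\,d\xi(u)$ for $\xi\in\Sigma$. Relaxation adds no velocities when the sets $f[t,\mu,U]$ are closed and convex. Given a cost $J:\mathscr P_2\to\mathbb R\cup\{+\infty\}$, the value function is

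$$V(t,\nu):=\inf\{J(\mu_T)\mid (\mu_s)_s\text{ solves (1.1) for some control, and }\mu_t=\nu\}.\tag{1.2}$$

We ask when $V$ is determined on $Q:=(0,T]\times\mathscr P_2$ by its terminal value and the Hamilton–Jacobi–Bellman (HJB) equation

$$-\partial_tv+H(t,\mu,D_\mu v)=0,\qquad H(t,\mu,p):=\sup_{\xi\in\Sigma}-p\big(f[t,\mu,\xi]\big).\tag{1.3}$$

In (1.3), $D_\mu v$ maps a vector field to the derivative of $v$ in that direction.

Aussedat and Hermosilla [4, Thm. 5.4] identify $V$ as the smallest viscosity supersolution of (1.3). Their dynamics are autonomous and Lipschitz, with convex velocity sets. Their cost is bounded below. Both the cost and the supersolutions must be lower semicontinuous for a topology $\boldsymbol\Theta$ weaker than that of $W_2$, which excludes the cost $-\mathbf m_2$ and the constraint $\mathbf m_2(\mu_T)=1$. They obtain uniqueness when $J$ is bounded and $\boldsymbol\Theta$-continuous.

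More is known in $\mathbb R^d$. For Lipschitz dynamics, Barron and Jensen [9] and Frankowska [16] characterize a lower semicontinuous value function as the only *bilateral* solution, meaning that the equation holds with equality on test functions touching from below. Aronna, Palladino and Sierra [3] prove a result of this type in a Hilbert space, for systems with uncertain parameters.

For controlled continuity equations, continuous value functions are treated by Badreddine and Frankowska [8], Aussedat, Jerhaoui and Zidani [5], and Averboukh and Volkov [7]. Averboukh and Kolpakova [6] characterize a transform of the discontinuous minimal time as the only supersolution that is a pointwise limit of subsolutions. These works assume Lipschitz dynamics. Viability of continuity inclusions is studied through tangency conditions in [12, 13]. For Hamiltonians of integral form, Bertucci and Lions [11] compare unbounded semisolutions when the subsolution is continuous. To our knowledge, neither bilateral uniqueness for (1.3) nor necessary and sufficient conditions for uniqueness or comparison have been established.

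### 1.1. Main results and standing assumptions

The following hypotheses are in force throughout. We write lsc and usc for lower and upper semicontinuous, always with respect to $W_2$.

*Hypothesis* 1.1. The cost $J:\mathscr P_2\to\mathbb R\cup\{+\infty\}$ is lsc.

*Hypothesis* 1.2. The set $U$ is a nonempty compact metric space, and $f[t,\mu,u](x)$ is measurable in $t$ and continuous in $u$. There is an integrable $m:[0,T]\to[1,\infty)$ such that

- (a) $|f[t,\mu,u](x)|\le m(t)\big(1+|x|+\mathbf m_2(\mu)^{1/2}\big)$;
- (b) the maps $(\mu,x)\mapsto f[t,\mu,u](x)/m(t)$, indexed by $(t,u)$, are equicontinuous at each point.

We speak of the *continuous case* when $f$ is jointly continuous and $m$ is constant. Then (b) is automatic. A single control may generate many solutions of (1.1) from the same datum, and all of them compete in (1.2).

Our results are the following.

1. *Minimality.* On $Q$, the function $V$ is a bilateral solution, and it is the smallest supersolution above $J$ at time $T$ (Theorem 5.1). No Lipschitz condition, autonomy, lower bound or weak topology is needed.
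2. *Uniqueness and comparison.* The function $V$ is the only bilateral solution for every $J$ if and only if the dynamics satisfy an invariance condition (B) (Theorem 5.3). A forward condition (F) is equivalent to comparison between semicontinuous semisolutions of arbitrary growth (Theorem 5.4). Both conditions hold for Lipschitz dynamics, so in that case minimality is upgraded to uniqueness for all lsc costs.
3. *Explicit criteria.* If $f$ does not depend on $\mu$, then (B) and (F) are equivalent to uniqueness properties of the equation $\dot x=f[s,\sigma_s](x)$ for each control (Theorem 5.5). These equivalences fail in $\mathbb R^d$. For general $f$, the corresponding uniqueness properties of (1.1) are sufficient but not necessary (Example 5.8). For attractive interactions with a concave profile, (B) is equivalent to the Osgood condition (Proposition 5.9).

In the continuous case, our viscosity inequalities are equivalent to those given by the test functions of [4] at local extrema (Proposition 4.5).

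The proofs translate each viscosity inequality into monotonicity along suitable trajectories, as Subbotin [24] does in finite dimensions. We work with Lions' lift to $L^2$ (see [14, 17, 20]) and apply Stegall's principle there, as in [11]. The local step adapts the idea of the Clarke–Ledyaev mean value inequality [15, Chap. 3]. Necessity of the explicit criteria comes from the set of Dirac masses: every control admits trajectories that stay in this set, whereas two branching characteristics produce one that does not.

Section 2 collects the tools, and Section 3 constructs trajectories. Section 4 defines the notions of solution and describes them dynamically. The main theorems are proved in Section 5.

## 2. Preliminary material

### 2.1. The Wasserstein space and its lift

Let $\Gamma_o(\mu,\nu)$ be the set of optimal plans for $W_2$. For $b\in L^2_\mu(\mathbb R^d;\mathbb R^d)$, let $D_\mu\varphi(\mu)(b)$ be the right derivative at $0$ of $h\mapsto\varphi((\mathrm{Id}+hb)\#\mu)$. By [2, Prop. 7.3.6] and [18, Prop. 4.10],

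$$D_\mu W_2^2(\mu,\nu)(b)=2\min_{\gamma\in\Gamma_o(\mu,\nu)}\int\langle x-y,b(x)\rangle\,d\gamma(x,y).\tag{2.1}$$

Let $E:=L^2((0,1);\mathbb R^d)$, with norm $\|\cdot\|$, and let $\mathcal LX$ be the law of $X\in E$. The lift of a function $v$ is $\mathbf v(t,X):=v(t,\mathcal LX)$. Recall that every probability measure on a Polish space is the law of a random variable on $(0,1)$. We use three further facts.

- *Compactness* [2, Prop. 7.1.5]. Random variables with uniformly integrable squares have laws in a compact subset of $\mathscr P_2$.
- *Rearrangement* (a consequence of [14, Lemma 5.23]). If $Y\in E$ and $\gamma\in\mathscr P_2(\mathbb R^{2d})$ has second marginal $\mathcal LY$, there are pairs $(X_k,Y_k)$ of law $\gamma$ with $Y_k\to Y$ in $E$.
- *Stegall's principle* [23]. Let $\Psi$ be proper, lsc and bounded below on a closed bounded convex subset of a Hilbert space. There are continuous linear forms $\ell$ of arbitrarily small norm such that $\Psi+\ell$ attains its minimum on that set.

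### 2.2. Controls and dynamics

We write $\sigma^n\rightharpoonup\sigma$ if $\int_0^T\!\int_U g\,d\sigma^n_s\,ds\to\int_0^T\!\int_U g\,d\sigma_s\,ds$ for each bounded $g(s,u)$ that is measurable in $s$ and continuous in $u$. The set of controls is sequentially compact for this convergence, and $U$-valued controls are dense in it [25, Chap. IV]. For each such $g$, the measurable maximum theorem provides a $U$-valued control maximizing $g(s,\cdot)$ for a.e. $s$.

**Normalization.** The change of time $t\mapsto\int_0^tm$ is absolutely continuous and has a Lipschitz inverse. It replaces $f$ by $f/m$, and it preserves solutions of (1.1) and all the notions defined below. *We therefore take $m\equiv1$ in the proofs.*

Set

$$\mathbf f(t,X,\xi):=f[t,\mathcal LX,\xi](X),\qquad \mathbf H(t,X,P):=\max_{\xi\in\Sigma}-\langle P,\mathbf f(t,X,\xi)\rangle .$$

The map $\mathbf f$ is measurable in $t$, and continuous and affine in $\xi$. Moreover,

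$$\|\mathbf f(t,X,\xi)\|\le1+2\|X\|,\qquad \lim_{X'\to X}\,\sup_{t,\xi}\|\mathbf f(t,X',\xi)-\mathbf f(t,X,\xi)\|=0.\tag{2.2}$$

Indeed, let $X_n\to X$ in $E$ and a.e., and let $(t_n,\xi_n)$ be arbitrary. The differences $\mathbf f(t_n,X_n,\xi_n)-\mathbf f(t_n,X,\xi_n)$ tend to zero a.e. by (b), and their squares are uniformly integrable by (a). In the continuous case, the same argument shows that $\mathbf f$ and $\mathbf H$ are jointly continuous.

Each control $\sigma$ defines two uncontrolled systems,

$$f^\sigma[t,\mu]:=f[t,\mu,\sigma_t],\qquad \check f^\sigma[t,\mu]:=-f[T-t,\mu,\sigma_{T-t}].\tag{2.3}$$

Both satisfy Hypothesis 1.2 with a one-point control set.

## 3. Trajectories and the value function

A *$\sigma$-trajectory* on a compact interval $I$ is a continuous curve $(\mu_s)_{s\in I}$ in $\mathscr P_2$ such that

$$\int\phi\,d\mu_t-\int\phi\,d\mu_s=\int_s^t\!\!\int\langle\nabla\phi,f[r,\mu_r,\sigma_r]\rangle\,d\mu_r\,dr\tag{3.1}$$

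for all $s,t\in I$ and $\phi\in\mathcal C_c^\infty(\mathbb R^d)$. A *trajectory* is a $\sigma$-trajectory for some $\sigma$. Unless stated otherwise, $I=[0,T]$. Trajectories can be concatenated.

By the superposition principle [2, Thm. 8.2.1], a $\sigma$-trajectory has a *lift*. This is a random path $(X_s)_s$ with $\mathcal LX_s=\mu_s$ that almost surely solves $\dot x=f[s,\mu_s,\sigma_s](x)$. In particular, $\dot X_s=\mathbf f(s,X_s,\sigma_s)$ in $E$ for a.e. $s$.

By gluing, a lift can be chosen together with $Y\in E$ so that $(X_t,Y)$ has any prescribed law in $\mathscr P_2(\mathbb R^{2d})$ with first marginal $\mu_t$. Likewise, two trajectories that agree at time $t$ have lifts that agree at time $t$.

### 3.1. Compactness and existence

**Lemma 3.1 (Compactness).** *Let $X^n:I\to E$ be absolutely continuous, with*

$$\dot X^n_s=\mathbf f(s,X^n_s,\sigma^n_s)+e^n_s,\qquad \int_I\|e^n_s\|\,ds\to0 .$$

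*Suppose that $\mathcal LX^n_{t_n}$ converges in $\mathscr P_2$ for some $t_n\in I$. Then, along a subsequence, $\sigma^n\rightharpoonup\sigma$ and $\mathcal LX^n$ converges uniformly to a $\sigma$-trajectory.*

*Proof.* By (2.2) and Grönwall's inequality, the curves $X^n$ are bounded and equicontinuous in $E$. A second application of Grönwall's inequality, now pathwise, gives

$$\sup_{s\in I}|X^n_s|\le C\Big(1+|X^n_{t_n}|+\int_I|e^n_s|\,ds\Big)\quad\text{a.s.}$$

The variables $|X^n_{t_n}|^2$ are uniformly integrable, and the last integral tends to zero in $L^2$. Hence all the laws $\mu^n_s:=\mathcal LX^n_s$ lie in one compact set. By Ascoli's theorem we may assume that $\mu^n\to\mu$ uniformly, and also that $\sigma^n\rightharpoonup\sigma$.

Fix $\phi\in\mathcal C_c^\infty$ and put $g_n(r,u):=\int\langle\nabla\phi,f[r,\mu^n_r,u]\rangle\,d\mu^n_r$. Define $g$ in the same way from $\mu$. The chain rule gives

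$$\int\phi\,d\mu^n_t-\int\phi\,d\mu^n_s=\int_s^t\!\!\int_Ug_n(r,u)\,d\sigma^n_r(u)\,dr+o(1).$$

For each $r$, the function $f[r,\cdot,\cdot](\cdot)$ is jointly continuous, so $g_n(r,\cdot)\to g(r,\cdot)$ uniformly on $U$. The $g_n$ are uniformly bounded. We may thus replace $g_n$ by $g$ and pass to the limit, which yields (3.1). ∎

Taking lifts and $e^n=0$, we can apply Lemma 3.1 to sequences of trajectories. The next lemma is a Nagumo-type construction.

**Lemma 3.2.** *Let $v:(0,T)\times\mathscr P_2\to\mathbb R\cup\{+\infty\}$ be lsc. Suppose that whenever $\mathbf v(\tau,Z)<\infty$ and $\varepsilon>0$, for all sufficiently small $h>0$ there are a control $\sigma$ and $Z'\in E$ with*

$$\Big\|Z'-Z-\int_\tau^{\tau+h}\mathbf f(s,Z,\sigma_s)\,ds\Big\|\le\varepsilon h,\qquad \mathbf v(\tau+h,Z')\le\mathbf v(\tau,Z)+\varepsilon h.\tag{3.2}$$

*If $v(t,\nu)<\infty$, there is a trajectory on $[t,T]$ with $\mu_t=\nu$ and $v(s,\mu_s)\le v(t,\nu)$ for all $s\in[t,T)$.*

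*Proof.* Fix $\bar X$ of law $\nu$ and $0<\varepsilon<\min(1,T-t)$. Consider triples $(\theta,X,\sigma)$ in which $\theta\in[t,T-\varepsilon]$, $\sigma$ is a control on $[t,\theta)$, and $X:[t,\theta]\to E$ is absolutely continuous with $X_t=\bar X$. We require that

- $\|\dot X_s-\mathbf f(s,X_s,\sigma_s)\|\le2\varepsilon$ a.e.;
- the set $G:=\{s\mid\mathbf v(s,X_s)\le v(t,\nu)+\varepsilon(s-t)\}$ contains $\theta$ and meets $[s,s+\varepsilon]$ for each $s\in[t,\theta]$.

There is such a triple with $\theta=t$. Order the triples by extension. By Grönwall's inequality the curves have a common Lipschitz constant. Since $E$ is complete and $\mathbf v$ is lsc, every chain has an upper bound. Zorn's lemma gives a maximal triple.

Suppose that it has $\theta<T-\varepsilon$. Apply (3.2) at $(\theta,Z)$, where $Z=X_\theta$, with $h\le\min(\varepsilon,T-\varepsilon-\theta)$. Extend $\sigma$ by the control so obtained, let $e$ be the vector inside the norm in (3.2), and set

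$$X_s:=Z+\int_\theta^s\mathbf f(r,Z,\sigma_r)\,dr+\frac{s-\theta}{h}\,e,\qquad s\in[\theta,\theta+h].$$

By (2.2), this extension is admissible when $h$ is small, contradicting maximality. Thus $\theta=T-\varepsilon$.

Extend $X$ as a constant on $[T-\varepsilon,T]$, and extend $\sigma$ arbitrarily. As $\varepsilon\to0$, Lemma 3.1 gives a limiting trajectory. Each $s\in[t,T)$ is a limit of points of the sets $G$, so lower semicontinuity gives $v(s,\mu_s)\le v(t,\nu)$. ∎

**Corollary 3.3.** *For each control $\sigma$, a $\sigma$-trajectory passes through every point of $[0,T]\times\mathscr P_2$.*

*Proof.* For $0<t<T$, apply Lemma 3.2 with $v=0$ to the two systems (2.3). The cases $t=0$ and $t=T$ follow by Lemma 3.1. ∎

In particular, every trajectory on a subinterval extends to $[0,T]$.

### 3.2. Properties of the value function

**Lemma 3.4.** *The infimum in (1.2) is attained. The function $V:[0,T]\times\mathscr P_2\to\mathbb R\cup\{+\infty\}$ is lsc and nondecreasing along every trajectory. It is constant on $[t,T]$ along any trajectory that is optimal for $(t,\nu)$.*

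*Proof.* Apply Lemma 3.1 and the lower semicontinuity of $J$ first to a minimizing sequence, and then to optimal trajectories through a convergent sequence of points. This gives attainment and lower semicontinuity. Monotonicity follows by concatenation. Along an optimal trajectory we also have $V(s,\mu_s)\le J(\mu_T)=V(t,\nu)$. ∎

## 4. The Hamilton–Jacobi equation

### 4.1. Notions of solution

Let $0<\bar t<T$. A *lower test* for $v$ at $(\bar t,\bar\mu)$ is a function

$$\varphi(t,\mu)=\psi(t)-\alpha W_2^2(\mu,\nu),\qquad\alpha>0,$$

such that $\psi$ is absolutely continuous near $\bar t$, the set $\Gamma_o(\bar\mu,\nu)$ is a singleton, and $v-\varphi$ has a finite local minimum at $(\bar t,\bar\mu)$. An *upper test* is a function $\varphi=\psi+\alpha W_2^2(\cdot,\nu)$ such that $-\varphi$ is a lower test for $-v$.

In both cases $p:=D_\mu\varphi(t,\bar\mu)$ does not depend on $t$, and it is linear by (2.1). Define the residual

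$$r_\varphi(t):=\frac{-\psi'(t)+H(t,\bar\mu,p)}{m(t)}.$$

As in the theory of time-measurable Hamiltonians [19, 22], we express the viscosity inequalities through essential limits:

- (V1) $\operatorname{ess\,lim\,sup}_{t\to\bar t}r_\varphi(t)\ge0$ for every lower test at every point;
- (V2) $\operatorname{ess\,lim\,inf}_{t\to\bar t}r_\varphi(t)\le0$ for every lower test at every point;
- (V3) $\operatorname{ess\,lim\,inf}_{t\to\bar t}r_\varphi(t)\le0$ for every upper test at every point.

**Definition 4.1.** A *supersolution* is an lsc function $Q\to\mathbb R\cup\{+\infty\}$ satisfying (V1). A *subsolution* is a usc function $Q\to\mathbb R\cup\{-\infty\}$ satisfying (V3). A *viscosity solution* is both. A *bilateral solution with cost $J$* is a supersolution $v$ that satisfies (V2) and

$$v(T,\nu)=\liminf_{t\uparrow T,\ \mu\to\nu}v(t,\mu)=J(\nu)\qquad\text{for all }\nu\in\mathscr P_2.\tag{4.1}$$

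The lower limit is taken over $t<T$. This is the usual terminal condition for bilateral solutions [9, 16].

### 4.2. Monotonicity along trajectories

Call $(\psi,P)$ a *lower contact* of $\mathbf v$ at $(\bar t,\bar X)\in(0,T)\times E$ if $\psi$ is absolutely continuous near $\bar t$, $P\in E$, and for some $\beta\ge0$ the function

$$\mathbf v(t,X)-\psi(t)-\langle P,X\rangle+\beta\|X-\bar X\|^2\tag{4.2}$$

has a finite local minimum at $(\bar t,\bar X)$. Call it an *upper contact* if $(-\psi,-P)$ is a lower contact of $-\mathbf v$. The residual of a contact is $-\psi'(t)+\mathbf H(t,\bar X,P)$. We denote by (L1)–(L3) the conditions (V1)–(V3) with contacts in place of tests.

**Lemma 4.2.** *If $(\psi,P)$ is a lower contact of $\mathbf v$ at $(\bar t,\bar X)$, then $v$ has a lower test at $(\bar t,\mathcal L\bar X)$ with the same $\psi$ and the same residual. The same holds for upper contacts and upper tests.*

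*Proof.* Suppose that the minimum in (4.2) holds for $|t-\bar t|<\rho$ and $\|X-\bar X\|<2\rho$. Choose $\alpha>\beta$ so large that $Y:=\bar X+P/(2\alpha)$ satisfies $\|Y-\bar X\|<\rho$. Completing the square gives, for $|t-\bar t|<\rho$ and $\|X-Y\|<\rho$,

$$\mathbf v(t,X)-\psi(t)+\alpha\|X-Y\|^2\ge c+(\alpha-\beta)\|X-\bar X\|^2,$$

where $c:=\mathbf v(\bar t,\bar X)-\psi(\bar t)+\alpha\|\bar X-Y\|^2$.

Put $\bar\mu:=\mathcal L\bar X$ and $\nu:=\mathcal LY$. Let $W_2(\mu,\nu)<\rho$ and $\gamma\in\Gamma_o(\mu,\nu)$. Take $(X_k,Y_k)$ of law $\gamma$ with $Y_k\to Y$. Then $\|X_k-Y\|\to W_2(\mu,\nu)$, so

$$v(t,\mu)-\psi(t)+\alpha W_2^2(\mu,\nu)\ge c+(\alpha-\beta)\limsup_k\|X_k-\bar X\|^2.\tag{4.3}$$

At $(t,\mu)=(\bar t,\bar\mu)$ the left side is at most $c$. It therefore equals $c$, and $X_k\to\bar X$. Thus every $\gamma\in\Gamma_o(\bar\mu,\nu)$ is the law of $(\bar X,Y)$. By (4.3), $\varphi:=\psi-\alpha W_2^2(\cdot,\nu)$ is a lower test, and (2.1) gives

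$$D_\mu\varphi(t,\bar\mu)(b)=-2\alpha\langle\bar X-Y,b(\bar X)\rangle=\langle P,b(\bar X)\rangle .$$

So the residuals agree. For upper contacts, apply this construction to $-v$. ∎

The next lemma is the central step. It needs no global lower bound on $v$ and no quantitative continuity of $f$.

**Lemma 4.3.** *An lsc function $v:(0,T)\times\mathscr P_2\to\mathbb R\cup\{+\infty\}$ that satisfies (L1) satisfies the assumption of Lemma 3.2.*

*Proof.* Let $\mathbf v(\tau,Z)<\infty$ and $\varepsilon\in(0,1)$. It suffices to prove (3.2) with $2\varepsilon$ in place of $\varepsilon$.

Choose $0<\rho<\min(1/2,\tau,T-\tau)$ so that, on $[\tau-\rho,\tau+\rho]\times\overline B(Z,\rho)$, the function $\mathbf v$ is bounded below and

$$\|\mathbf f(s,X,\xi)-\mathbf f(s,Z,\xi)\|\le\varepsilon\qquad\text{for all }\xi\in\Sigma.\tag{4.4}$$

Put $M:=3+2\|Z\|$, so that $\|\mathbf f\|+\varepsilon\le M$ on this set. Fix $0<h\le\rho/(2M)$.

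**Step 1: penalization.** Consider the curves $Y$ that equal $Z$ up to time $\tau$ and afterwards satisfy

$$\dot Y_s=\mathbf f(s,Z,\sigma_s)+e_s,\qquad\|e_s\|\le\varepsilon,\tag{4.5}$$

for some control $\sigma$ and some measurable $e$. These curves are $M$-Lipschitz. Let $R(t)$ be the set of their values at time $t$.

For $t\ge\tau$, the set $R(t)$ is the sum of a closed ball and the set of integrals $\int_\tau^t\mathbf f(s,Z,\sigma_s)\,ds$. The latter is convex, and it is weakly compact by compactness of the controls. Hence $R(t)$ is closed and convex. It lies in $\overline B(Z,\rho/2)$ for $t\le\tau+h$.

On $\mathcal O:=[\tau-h,\tau+h]\times\overline B(Z,\rho)$, the function $\Delta(t,X):=\operatorname{dist}(X,R(t))$ is Lipschitz and at most $1$. By Stegall's principle, there is $(a_n,A_n)\in\mathbb R\times E$ with $|a_n|+\|A_n\|\le1/n$ such that

$$\Psi_n(t,X):=\mathbf v(t,X)+n\Delta^2(t,X)+2nM(\tau-t)^++(a_n-\varepsilon)(t-\tau)+\langle A_n,X-Z\rangle$$

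has a minimum point $(t_n,X_n)$ on $\mathcal O$. We have

$$\Psi_n(t_n,X_n)\le\Psi_n(\tau,Z)=\mathbf v(\tau,Z).\tag{4.6}$$

Since $\mathbf v$ is bounded below on $\mathcal O$, both $\Delta(t_n,X_n)$ and $(\tau-t_n)^+$ tend to zero. For large $n$, therefore, $\|X_n-Z\|<\rho$ and $t_n>\tau-h$.

**Step 2: $t_n=\tau+h$ for large $n$.** Otherwise $(t_n,X_n)$ is interior to $\mathcal O$. Let $\bar Y$ be the projection of $X_n$ onto $R(t_n)$, and let $N:=X_n-\bar Y$. Put

$$k(s):=\mathbf 1_{\{s>\tau\}}\big(\mathbf H(s,Z,-N)+\varepsilon\|N\|\big).$$

Every curve of Step 1 satisfies $\langle N,\dot Y_s\rangle\le k(s)$ a.e., and a measurable maximizer achieves equality. Since $\bar Y$ maximizes $\langle N,\cdot\rangle$ on $R(t_n)$, any curve with $Y_{t_n}=\bar Y$ achieves equality a.e. before $t_n$. Continuing it with a maximizer, we get a curve with $Y_{t_n}=\bar Y$ and $\langle N,\dot Y_s\rangle=k(s)$ for a.e. $s$. Consequently,

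$$\begin{aligned}\Delta^2(t,X)&\le\|N+(X-X_n)-(Y_t-Y_{t_n})\|^2\\&\le\|N\|^2+2\langle N,X-X_n\rangle-2\int_{t_n}^tk(s)\,ds+2\|X-X_n\|^2+2M^2(t-t_n)^2,\end{aligned}$$

with equality at $(t_n,X_n)$. Substituting this bound in $\Psi_n$ gives a lower contact $(\psi,P)$ at $(t_n,X_n)$, with

$$P=-2nN-A_n,\qquad\psi'(s)=2nk(s)+2nM\mathbf 1_{\{s<\tau\}}-4nM^2(s-t_n)+\varepsilon-a_n .$$

By (4.4) and $\|N\|\le1$, we have $\mathbf H(s,X_n,-N)\le k(s)+M\mathbf 1_{\{s<\tau\}}$ for a.e. $s$ near $t_n$. Since $\mathbf H$ is sublinear in its last argument,

$$-\psi'(s)+\mathbf H(s,X_n,P)\le-\varepsilon+\frac{M+1}{n}+4nM^2|s-t_n| .$$

Letting $s\to t_n$ contradicts (L1) once $n>(M+1)/\varepsilon$.

**Step 3: conclusion.** For large $n$, Step 2 and (4.6) give $\mathbf v(\tau+h,X_n)\le\mathbf v(\tau,Z)+2\varepsilon h$ and $\Delta(\tau+h,X_n)\le\varepsilon h$. In view of (4.5), $Z':=X_n$ has the required properties. ∎

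Consider now the following properties, each required at every $(t,\nu)\in(0,T)\times\mathscr P_2$:

- (M1) some trajectory through $(t,\nu)$ satisfies $v(s,\mu_s)\le v(t,\nu)$ for $s\in[t,T]$;
- (M2) for every control $\sigma$, some $\sigma$-trajectory through $(t,\nu)$ satisfies $v(s,\mu_s)\le v(t,\nu)$ for $s\in(0,t]$;
- (M3) for every control $\sigma$, some $\sigma$-trajectory through $(t,\nu)$ satisfies $v(s,\mu_s)\ge v(t,\nu)$ for $s\in[t,T]$.

**Theorem 4.4.** *For $i=1,2$, let $v:Q\to\mathbb R\cup\{+\infty\}$ be lsc. For $i=3$, let $v:Q\to\mathbb R\cup\{-\infty\}$ be usc. Then (V$i$), (L$i$) and (M$i$) are equivalent.*

In particular, Definition 4.1 does not depend on the choice of $m$.

*Proof.* Lemma 4.2 shows that (V$i$) implies (L$i$).

**(L$i$) implies (M$i$).** At points where $v$ is infinite, Corollary 3.3 suffices. At the other points, the case $i=1$ follows from Lemmas 4.3 and 3.2, and the inequality extends to $s=T$ by lower semicontinuity. For $i=2,3$, fix a control $\sigma$.

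Assume (L2), and let $(\psi,P)$ be a lower contact of $\mathbf v(T-\cdot,\cdot)$ at $(\bar t,\bar X)$. Then $(\psi(T-\cdot),P)$ is a lower contact of $\mathbf v$. Its residual $r$ satisfies

$$-r(T-t)\le-\psi'(t)+\langle P,\mathbf f(T-t,\bar X,\sigma_{T-t})\rangle .$$

The right side is the residual of $(\psi,P)$ for the system $\check f^\sigma$. Thus $v(T-\cdot,\cdot)$ satisfies (L1) for that system, and Lemmas 4.3 and 3.2 give (M2).

Assume (L3), and let $(\psi,P)$ be a lower contact of $-\mathbf v$. The residual $r$ of the upper contact $(-\psi,-P)$ of $\mathbf v$ satisfies

$$-r(t)\le-\psi'(t)-\langle P,\mathbf f(t,\bar X,\sigma_t)\rangle .$$

Thus $-v$ satisfies (L1) for $f^\sigma$, and the case $i=1$ gives (M3).

**(M$i$) implies (V$i$).** Let $\varphi=\psi\mp\alpha W_2^2(\cdot,\nu)$ be a test at $(\bar t,\bar\mu)$, with derivative $p$. Given a $\sigma$-trajectory through this point, choose a lift $X$ and $Y\in E$ such that the law of $(X_{\bar t},Y)$ is the optimal plan between $\bar\mu$ and $\nu$. By (2.2),

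$$W_2^2(\mu_t,\nu)\le\|X_t-Y\|^2=W_2^2(\bar\mu,\nu)+2\int_{\bar t}^t\langle X_{\bar t}-Y,\mathbf f(s,X_{\bar t},\sigma_s)\rangle\,ds+o(|t-\bar t|).$$

For a lower test, it follows that

$$v(t,\mu_t)-v(\bar t,\bar\mu)\ge\int_{\bar t}^t\big(\psi'(s)+p(f[s,\bar\mu,\sigma_s])\big)\,ds+o(|t-\bar t|).\tag{4.7}$$

For an upper test, the reverse inequality holds. The integrand is at least $-r_\varphi$. It equals $-r_\varphi$ for a control $\sigma^*$ that maximizes $-p(f[s,\bar\mu,\cdot])$.

The trajectory given by (M1) yields $\int_{\bar t}^{\bar t+h}r_\varphi\ge o(h)$. The $\sigma^*$-trajectories given by (M2) and (M3) yield $\int_{\bar t-h}^{\bar t}r_\varphi\le o(h)$ and $\int_{\bar t}^{\bar t+h}r_\varphi\le o(h)$, respectively. These three inequalities imply (V1), (V2) and (V3). ∎

### 4.3. The continuous case

The test functions of [4] form the classes $\mathscr T_\pm$ of functions

$$\psi(t)\pm\sum_{j=1}^N\alpha_jW_2^2(\mu,\nu_j),\qquad\psi\in\mathcal C^1((0,T)),\quad\alpha_j\ge0.$$

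For $\varphi\in\mathscr T_\pm$, put $\mathcal R\varphi:=-\partial_t\varphi+H(t,\mu,D_\mu\varphi)$. Consider the following conditions on $(0,T)\times\mathscr P_2$:

- (P1) $\mathcal R\varphi\ge0$ at finite local minima of $v-\varphi$, for all $\varphi\in\mathscr T_-$;
- (P2) $\mathcal R\varphi\le0$ at finite local minima of $v-\varphi$, for all $\varphi\in\mathscr T_-$;
- (P3) $\mathcal R\varphi\le0$ at finite local maxima of $v-\varphi$, for all $\varphi\in\mathscr T_+$.

**Proposition 4.5.** *In the continuous case, and for $v$ as in Theorem 4.4, (P$i$) is equivalent to (V$i$).*

*Proof.* **(P$i$) implies (L$i$).** Suppose that (L1) fails for a contact $(\psi,P)$ at $(\bar t,\bar X)$. Since $\mathbf H$ is continuous, there is $\delta>0$ such that $\psi'\ge\mathbf H(\bar t,\bar X,P)+\delta$ a.e. near $\bar t$. On a smaller interval, mollifications $\psi_k$ satisfy the same bound and converge uniformly to $\psi$.

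Add $|t-\bar t|^2+\|X-\bar X\|^2$ to (4.2) and replace $\psi$ by $\psi_k$. Apply Stegall's principle on a small closed ball around $(\bar t,\bar X)$, with a perturbation of norm at most $1/k$. Because of the added term, the minimum points $(t_k,X_k)$ converge to $(\bar t,\bar X)$. They provide lower contacts $(\tilde\psi_k,P_k)$ such that $\tilde\psi_k$ is smooth, $\tilde\psi_k'(t_k)=\psi_k'(t_k)+o(1)$ and $P_k\to P$. Lemma 4.2 and (P1) give

$$0\le-\tilde\psi_k'(t_k)+\mathbf H(t_k,X_k,P_k)\le-\delta+o(1),$$

a contradiction. If (L2) or (L3) fails, we have $\psi'\le\mathbf H(\bar t,\bar X,P)-\delta$ instead. The same approximation, with maxima in the case of (L3), contradicts (P2) or (P3).

**(M$i$) implies (P$i$).** Let $\varphi$ be as in (P$i$), with extremum at $(\bar t,\bar\mu)$. Put $p:=D_\mu\varphi(\bar t,\bar\mu)$ and $b_\xi:=f[\bar t,\bar\mu,\xi]$. A lift of a $\sigma$-trajectory through $(\bar t,\bar\mu)$ satisfies, for $h$ of either sign,

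$$X_{\bar t+h}=X_{\bar t}+h\,b_{\xi_h}(X_{\bar t})+o(h),\qquad\xi_h:=\frac1h\int_{\bar t}^{\bar t+h}\sigma_s\,ds\in\Sigma.$$

Since $\varphi$ is locally Lipschitz in $\mu$, the error $o(h)$ does not affect limits of its difference quotients.

Under (M1), choose $h_k\downarrow0$ with $\xi_{h_k}\to\xi$. This gives $\psi'(\bar t)+p(b_\xi)\le0$, hence (P1). Under (M3), constant controls give $\psi'(\bar t)+p(b_\xi)\ge0$ for every $\xi$, hence (P3). Under (M2), they give $-\psi'(\bar t)+p(-b_\xi)\le0$ for every $\xi$. By (2.1), $-p(b)\le p(-b)$ when $\varphi\in\mathscr T_-$, and (P2) follows. ∎

## 5. Characterization of the value function

### 5.1. Minimality

**Theorem 5.1.** *Under Hypotheses 1.1 and 1.2, $V$ is a bilateral solution with cost $J$. Every supersolution $v$ with $v(T,\cdot)\ge J$ satisfies $v\ge V$ on $Q$.*

*Proof.* By Lemma 3.4 and Corollary 3.3, $V$ is lsc and satisfies (M1) and (M2). Theorem 4.4 gives (V1) and (V2). Along a trajectory ending at $\nu$ we have $V(t,\mu_t)\le J(\nu)=V(T,\nu)$. Together with lower semicontinuity, this proves (4.1).

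For a supersolution $v$ as in the statement and $0<t<T$, the trajectory provided by (M1) gives

$$V(t,\nu)\le J(\mu_T)\le v(T,\mu_T)\le v(t,\nu).\qquad∎$$

*Remark* 5.2 (Relation with [4]). In [4, Thm. 5.4] the set $U$ need not be compact. However, the Lipschitz bounds assumed there make the family of maps $(\mu,x)\mapsto f[\mu,u](x)$ equicontinuous, with the growth (a). Its pointwise closure is compact and metrizable, and can serve as control set. The velocity sets of [4] are closed and convex, so neither this replacement nor relaxation changes them. Hence $H$ and the trajectories are unchanged; see [4, Remark 3.3].

Every $\boldsymbol\Theta$-lsc function is lsc, so Proposition 4.5 applies to the supersolutions of [4], with minima understood locally. For functions bounded below, as in the comparison principle of [4], global minima give the same notion. To see this, modify $\psi$ away from $\bar t$ so that it is bounded, and subtract from $\varphi$ a large multiple of $|t-\bar t|^2+W_2^2(\mu,\bar\mu)$.

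We exclude $t=0$ because no equation is imposed there, so $v(0,\cdot)$ could be lowered by any constant. Since $V$ is lsc, the inequality $v\ge V$ extends to $t=0$ whenever $v(0,\nu)=\liminf_{t\downarrow0,\,\mu\to\nu}v(t,\mu)$. By Lemma 3.4, $V$ itself satisfies this identity.

### 5.2. Uniqueness and comparison

The following terminology is modelled on the stable bridges of Krasovskii and Subbotin [21]. A relatively closed set $S\subset Q$ is *backward stable* if, for every $(t,\nu)\in S$ and every control $\sigma$, some $\sigma$-trajectory through $(t,\nu)$ satisfies $(s,\mu_s)\in S$ for all $s\in(0,t]$. It is *forward stable* if the same holds with $[t,T]$ in place of $(0,t]$. We introduce two conditions on the dynamics.

- **(B)** If $S$ is backward stable, every trajectory with $(T,\mu_T)\in S$ satisfies $(t,\mu_t)\in S$ for all $t\in(0,T]$.
- **(F)** If $S$ is forward stable, every trajectory with $(t,\mu_t)\in S$ for some $t\in(0,T]$ satisfies $(T,\mu_T)\in S$.

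Let $\chi_A$ equal $0$ on $A$ and $+\infty$ elsewhere.

**Theorem 5.3 (Uniqueness).** *Under Hypothesis 1.2, the following are equivalent.*

1. *For every lsc $J:\mathscr P_2\to\mathbb R\cup\{+\infty\}$, the value function is the only bilateral solution with cost $J$.*
2. *The same holds for the costs $J=\chi_{\{\nu\}}$, $\nu\in\mathscr P_2$.*
3. *Condition (B) holds.*

*Proof.* Clearly 1 implies 2.

**2 implies 3.** Let $S$ be backward stable and $(T,\nu)\in S$. Let $S'\subset S$ be the set of points $(t,\mu)$ from which some trajectory reaches $(T,\nu)$ while staying in $S$ on $[t,T]$. This set is closed in $Q$ by Lemma 3.1, and it is backward stable by concatenation. Thus $\chi_{S'}$ is lsc and satisfies (M2). It satisfies (M1) by construction.

The only point of $S'$ at time $T$ is $(T,\nu)$. By backward stability, this point is a limit of points of $S'$ with $t<T$. Hence (4.1) holds with $J=\chi_{\{\nu\}}$. By Theorem 4.4, $\chi_{S'}$ is a bilateral solution, so it equals $V$. Since $V$ vanishes along every trajectory ending at $\nu$, each such trajectory lies in $S'\subset S$ at all positive times.

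**3 implies 1.** Let $v$ be a bilateral solution with cost $J$. Theorem 5.1 gives $v\ge V$.

We claim that $\{v\le c\}$ is backward stable for every $c\in\mathbb R$. At points with $t<T$, this follows from (M2). Suppose that $v(T,\nu)\le c$, and fix a control $\sigma$. By (4.1), there are $t_n<T$ and $\nu_n$ with $(t_n,\nu_n)\to(T,\nu)$ and $v(t_n,\nu_n)\to v(T,\nu)$. Let $\mu^n$ be the $\sigma$-trajectory given by (M2) at $(t_n,\nu_n)$. By Lemma 3.1, a subsequence converges to a $\sigma$-trajectory $\mu$ ending at $\nu$. For $0<s<T$,

$$v(s,\mu_s)\le\liminf_nv(s,\mu^n_s)\le\lim_nv(t_n,\nu_n)\le c .$$

This proves the claim.

Now let $(t,\nu)\in Q$ with $c:=V(t,\nu)<\infty$. An optimal trajectory satisfies $v(T,\mu_T)=J(\mu_T)=c$. Applying (B) to $\{v\le c\}$ gives $v(t,\nu)\le c$. Hence $v\le V$. ∎

**Theorem 5.4 (Comparison).** *Under Hypothesis 1.2, condition (F) holds if and only if $w\le v$ on $Q$ for every subsolution $w$ and supersolution $v$ with $w(T,\cdot)\le v(T,\cdot)$. If (F) fails, comparison already fails for a bounded $w$ and the value function of a bounded Lipschitz cost.*

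*Proof.* Assume (F). Let $0<t<T$ and $c:=w(t,\nu)>-\infty$. By (M3), the set $\{w\ge c\}$ is forward stable. The trajectory given by (M1) for $v$ at $(t,\nu)$ therefore ends in this set, and

$$c\le w(T,\mu_T)\le v(T,\mu_T)\le v(t,\nu).$$

Conversely, let $S$ be forward stable, and suppose that a trajectory satisfies $(t,\mu_t)\in S$ and $(T,\mu_T)\notin S$. The function $w:=\mathbf 1_S$ is usc and satisfies (M3), so it is a subsolution. For small $\rho>0$, the cost $J:=\min\{1,W_2(\cdot,\mu_T)/\rho\}$ dominates $w(T,\cdot)$. Its value function is a supersolution, and $V(t,\mu_t)=0<1=w(t,\mu_t)$. ∎

### 5.3. Explicit criteria

Consider two uniqueness properties.

- **(UB)** For every control $\sigma$, two $\sigma$-trajectories that agree at time $T$ coincide.
- **(UF)** For every control $\sigma$, two $\sigma$-trajectories that agree at some time $t>0$ agree at time $T$.

**Theorem 5.5.** *Assume Hypothesis 1.2.*

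1. *(UB) implies (B), and (UF) implies (F).*
2. *Under (B), a trajectory that ends at a Dirac mass is a Dirac mass at every positive time. Under (F), a trajectory that is a Dirac mass at some positive time ends at a Dirac mass.*
3. *Suppose that $f$ does not depend on $\mu$, and consider the characteristic equation*
$$\dot x(s)=f[s,\sigma_s](x(s)),\qquad s\in[0,T].\tag{5.1}$$
*The value function is the only bilateral solution for every lsc cost if and only if, for every control, two solutions of (5.1) that agree at $T$ coincide. The comparison principle holds if and only if, for every control, two solutions of (5.1) that agree at some $t>0$ agree at $T$.*

*Proof.* 1. Let $S$ be backward stable, and let a $\sigma$-trajectory end in $S$. Some $\sigma$-trajectory with the same endpoint stays in $S$, and (UB) says that the two coincide. Similarly, under (UF), a $\sigma$-trajectory through a point of a forward stable set has the same endpoint as one that remains in the set.

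2\. The equation $\dot x=f[s,\delta_x,\sigma_s](x)$ has a Carathéodory right side with linear growth. It therefore has a solution on $[0,T]$ through every point, and $(\delta_{x(s)})_s$ is then a $\sigma$-trajectory. So the closed set $(0,T]\times\{\delta_x\mid x\in\mathbb R^d\}$ is both backward and forward stable. Apply (B) or (F) to it.

3\. By Theorems 5.3 and 5.4, we must compare the two properties of (5.1) with (B) and (F). Two $\sigma$-trajectories that agree at a given time have lifts that agree at that time, and the paths of these lifts solve (5.1). Hence the two properties imply (UB) and (UF), respectively, and part 1 applies.

Conversely, if $x$ and $y$ solve (5.1) for the same control, then

$$\mu_s:=\tfrac12\big(\delta_{x(s)}+\delta_{y(s)}\big)$$

is a trajectory. It is a Dirac mass exactly when $x(s)=y(s)$. Part 2 concludes the proof. ∎

For measure-dependent dynamics, (UB) and (UF) both hold if

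$$|f[t,\mu,u](x)-f[t,\nu,u](y)|\le\ell(t)\big(|x-y|+W_2(\mu,\nu)\big)$$

with $\ell$ integrable. Indeed, two lifts driven by the same control then satisfy $\|\dot X-\dot Y\|\le2\ell\|X-Y\|$, and Grönwall's inequality applies in both directions.

**Corollary 5.6.** *Assume Hypothesis 1.2 and (UF). Let $J$ be real-valued and continuous, with arbitrary growth. Then $V$ is continuous on $Q$ and is the only viscosity solution equal to $J$ at time $T$.*

*Proof.* Let $(t_n,\nu_n)\to(t,\nu)\in Q$, and let $\mu$ be an optimal trajectory for $(t,\nu)$, with control $\sigma$. Take $\sigma$-trajectories $\mu^n$ through $(t_n,\nu_n)$. Lemma 3.1 and (UF) imply $\mu^n_T\to\mu_T$. Hence $\limsup_nV(t_n,\nu_n)\le J(\mu_T)=V(t,\nu)$, and $V$ is continuous. It satisfies (M3) by Lemma 3.4, so it is a subsolution as well as a supersolution. Uniqueness follows from Theorems 5.4 and 5.5. ∎

*Remark* 5.7 (Ordinary controls). Let $V_o\ge V$ be the value obtained with $U$-valued controls only. Under (UB), $V$ is the lsc envelope of $V_o$, with no convexity assumption. Indeed, let $\mu$ be optimal for $(t,\nu)$, with control $\sigma$. Take $U$-valued controls $u^n\rightharpoonup\sigma$ and $u^n$-trajectories $\mu^n$ ending at $\mu_T$. Lemma 3.1 and (UB) give $\mu^n_t\to\nu$, while $V_o(t,\mu^n_t)\le J(\mu_T)=V(t,\nu)$.

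### 5.4. Examples

*Example* 5.8. Let $d=1$, $U=[-1,1]$ and

$$g(x,u):=u-(1-|u|)\operatorname{sgn}(x)\min\{\sqrt{|x|},1\}.$$

Then $g(x,U)=[-1,1]$ for all $x$. The Euclidean HJB equation of $\dot x=g(x,u)$ is $-\partial_tv+|\partial_xv|=0$, for which bilateral uniqueness [16] and comparison are classical.

For $u\equiv0$, however, $x\equiv0$ is a solution, and there is another one equal to $(T-s)^2/4$ near $T$. By Theorem 5.5, bilateral uniqueness fails in $\mathscr P_2$ for $f=g$ and some cost. Likewise, comparison fails in $\mathscr P_2$ for $f=-g$, which has the same Euclidean equation. So the necessity in Theorem 5.5(3) has no Euclidean counterpart.

Next take $f[\mu,u](x):=g\big(\int y\,d\mu(y),u\big)$. Property (UB) fails along Dirac masses. The Hamiltonian is that of the Lipschitz system $f=u$, so bilateral solutions are unique. Thus (UB) is not necessary for (B) when $f$ depends on $\mu$. Replacing $g$ by $-g$ shows the same for (UF) and (F).

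We finish with a nonlocal model for which the criterion is explicit. The threshold is the one found by Bertozzi, Carrillo and Laurent [10] for blow-up in the aggregation equation.

**Proposition 5.9.** *Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, and let it vanish exactly at $0$. Put $K(z):=\omega(|z|)z/|z|$ and $K(0):=0$. Let $g:\mathbb R^d\times U\to\mathbb R^d$ be continuous and $L$-Lipschitz in its first variable, and set*

$$f[\mu,u]:=g(\cdot,u)-K*\mu .$$

*Then the comparison principle holds. The value function is the only bilateral solution for every lsc cost if and only if $\int_0^1dr/\omega(r)=+\infty$.*

*Proof.* For $|z|\ge|z'|>0$, concavity gives

$$|K(z)-K(z')|\le\omega(|z-z'|)+\omega(|z'|)\min\Big\{2,\frac{|z-z'|}{|z'|}\Big\}\le3\omega(|z-z'|).$$

By Jensen's inequality, $|K*\mu(x)-K*\nu(y)|\le3\omega(|x-y|+W_2(\mu,\nu))$. Since also $\omega(r)\le\omega(1)(1+r)$, Hypothesis 1.2 holds.

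Let $X$ and $Y$ lift two trajectories of the same control. The map $K$ is odd, and it is monotone because it is the gradient of a convex function. Symmetrizing the interaction term with an independent copy of $(X,Y)$ gives $\frac{d}{ds}\|X_s-Y_s\|^2\le2L\|X_s-Y_s\|^2$. This proves (UF), hence comparison.

Suppose that the integral diverges and that $X_T=Y_T$. The bounded function $D(s):=\mathbb E|X_s-Y_s|$ satisfies

$$D(t)\le\int_t^T\big(LD(s)+3\omega(2D(s))\big)\,ds\le C\int_t^T\omega(D(s))\,ds .$$

Osgood's lemma gives $D\equiv0$. So (UB) holds, and uniqueness follows from Theorems 5.3 and 5.5.

Suppose that the integral converges. By concavity, $\omega(r)/r\to\infty$ as $r\downarrow0$. Fix a constant control $u$, and place two atoms of mass $1/2$ at a small distance $r_0>0$ at time $T/2$. Until they meet, their distance satisfies $\dot r\le Lr-\omega(r)\le-\omega(r)/2$. They meet within time $2\int_0^{r_0}dr/\omega(r)$, which is less than $T/2$ for small $r_0$. Afterwards, let them move together along $\dot x=g(x,u)$.

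Extended to $[0,T]$, this trajectory ends at a Dirac mass but is not one at time $T/2$. By Theorem 5.5(2), condition (B) fails. By Theorem 5.3, some cost admits two distinct bilateral solutions. ∎

## References

[1] L. Ambrosio and G. Crippa, *Continuity equations and ODE flows with non-smooth velocity*, Proc. Roy. Soc. Edinburgh Sect. A, 144 (2014), pp. 1191–1244. (Contains the classical passage from uniqueness of characteristics to uniqueness of measure solutions used in Theorem 5.5(3).)

[2] L. Ambrosio, N. Gigli, and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, Birkhäuser, 2005.

[3] M. S. Aronna, M. Palladino, and O. Sierra, *Dynamic programming principle and Hamilton–Jacobi–Bellman equation for optimal control problems with uncertainty*, ESAIM Control Optim. Calc. Var., 32 (2026), art. 5.

[4] A. Aussedat and C. Hermosilla, *A minimality property of the value function in optimal control on spaces of probability measures*, preprint.

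[5] A. Aussedat, O. Jerhaoui, and H. Zidani, *Viscosity solutions of centralized control problems in measure spaces*, ESAIM Control Optim. Calc. Var., 30 (2024), art. 91.

[6] Y. Averboukh and E. Kolpakova, *Time-optimal problem in the space of probability measures*, arXiv:2502.20871.

[7] Y. Averboukh and A. Volkov, *Upper and lower bounds of the value function for optimal control in the Wasserstein space*, arXiv:2504.18232.

[8] Z. Badreddine and H. Frankowska, *Solutions to Hamilton–Jacobi equation on a Wasserstein space*, Calc. Var. Partial Differential Equations, 61 (2022), art. 9.

[9] E. N. Barron and R. Jensen, *Semicontinuous viscosity solutions for Hamilton–Jacobi equations with convex Hamiltonians*, Comm. Partial Differential Equations, 15 (1990), pp. 1713–1742.

[10] A. L. Bertozzi, J. A. Carrillo, and T. Laurent, *Blow-up in multidimensional aggregation equations with mildly singular interaction kernels*, Nonlinearity, 22 (2009), pp. 683–710.

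[11] C. Bertucci and P.-L. Lions, *Non-linear Stegall's lemma and general Hamilton–Jacobi–Bellman equations on Wasserstein spaces*, arXiv:2606.31297.

[12] B. Bonnet-Weill, A. Domínguez Corella, and H. Frankowska, *Viability theory in the 1-Wasserstein space*, arXiv:2511.19779.

[13] B. Bonnet-Weill and H. Frankowska, *On the viability and invariance of proper sets under continuity inclusions in Wasserstein spaces*, arXiv:2304.11945.

[14] R. Carmona and F. Delarue, *Probabilistic Theory of Mean Field Games with Applications I*, Springer, 2018.

[15] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, and P. R. Wolenski, *Nonsmooth Analysis and Control Theory*, Springer, 1998.

[16] H. Frankowska, *Lower semicontinuous solutions of Hamilton–Jacobi–Bellman equations*, SIAM J. Control Optim., 31 (1993), pp. 257–272.

[17] W. Gangbo and A. Tudorascu, *On differentiability in the Wasserstein space and well-posedness for Hamilton–Jacobi equations*, J. Math. Pures Appl., 125 (2019), pp. 119–174.

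[18] N. Gigli, *On the Geometry of the Space of Probability Measures Endowed with the Quadratic Optimal Transport Distance*, PhD thesis, Scuola Normale Superiore, Pisa, 2008.

[19] H. Ishii, *Hamilton–Jacobi equations with discontinuous Hamiltonians on arbitrary open sets*, Bull. Fac. Sci. Engrg. Chuo Univ., 28 (1985), pp. 33–77.

[20] C. Jimenez, A. Marigonda, and M. Quincampoix, *Dynamical systems and Hamilton–Jacobi–Bellman equations on the Wasserstein space and their $L^2$ representations*, SIAM J. Math. Anal., 55 (2023), pp. 5919–5966.

[21] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*, Springer, 1988.

[22] P.-L. Lions and B. Perthame, *Remarks on Hamilton–Jacobi equations with measurable time-dependent Hamiltonians*, Nonlinear Anal., 11 (1987), pp. 613–621.

[23] C. Stegall, *Optimization of functions on certain subsets of Banach spaces*, Math. Ann., 236 (1978), pp. 171–176.

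[24] A. I. Subbotin, *Generalized Solutions of First-Order PDEs*, Birkhäuser, 1995.

[25] J. Warga, *Optimal Control of Differential and Functional Equations*, Academic Press, 1972.
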